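# On the number of states needed to realize an algebraic difference equation

Claude

*Autonomous unpublished manuscript*

## Abstract

If a differential-algebraic equation of order $h$ describes the output of a rational dynamical system, then it describes the output of such a system with exactly $h$ states. This was proved by Forsman for equations without inputs and by Pavlov and Pogudin for equations with one input. We ask whether the same is true in discrete time.

We consider complex rational systems with one output, no inputs, and a dominant transition map. We show that $h$ states suffice for all realizable difference equations of order $h$ if and only if $h\leqslant 2$. For $h\geqslant 3$, every integer between $h$ and $4h/3$ occurs as the minimal number of states, and some realizable equations need at least $h^2/64$ states. Thus no bound linear in the order exists. The lower bounds come from the Brauer group of a smooth projective model of the hypersurface defined by the equation.

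## 1 Introduction

Measurements are usually taken at equally spaced moments, and many models are written in discrete time from the start. The state-space form of such a model is

$$\mathbf x(t+1)=\mathbf f(\mathbf x(t)),\qquad y(t)=g(\mathbf x(t)), \tag{1}$$

where $\mathbf x=(x_1,\dots,x_n)$ is the state and $y$ is the observed output. If $\mathbf f$ and $g$ are rational, eliminating the state leads to an algebraic difference equation

$$P\bigl(y(t),y(t+1),\dots,y(t+h)\bigr)=0 \tag{2}$$

of minimal order $h$, and (1) is called a *realization* of (2). A realization has at least $h$ states, and one would like to know how many of the remaining $n-h$ can be removed.

In continuous time, all of them can. For equations without inputs this follows from Forsman's criterion [13], by which an equation is realizable exactly when its hypersurface is unirational. Pavlov and Pogudin [18, Theorem 3.2] proved the statement for equations with one input; see [12] for real and observable realizations. Their proof freezes $n-h$ states and repairs the vector field by solving a linear system. This relies on the fact that a derivation extends to every finite field extension. A shift operator need not extend, which raises the question studied here:

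> Does every realizable difference equation of order $h$ have a realization with $h$ states? If not, how large can the excess be?

Earlier work in discrete time concerns other obstructions. In Sontag's theory of polynomial response maps [19], the state space may be any variety, and the minimal dimension is a transcendence degree. Extra coordinates may be needed there because the observation algebra need not be a polynomial ring. For equations with inputs, realizations with $h$ states are subject to local integrability conditions [16]. Without inputs there is no local obstruction, since (2) can be solved for $y(t+h)$ by an algebraic function. Clemente et al. [6] proved that the output of (1), with symbolic initial state, satisfies an explicit rational recursion, whose depth may exceed the order. To our knowledge, the question above has not been considered.

We work over $\mathbb C$ and assume that $\mathbf f$ is dominant, as is customary in algebraic dynamics [5] and in discrete-time control [14]. We prove the following (Theorem 3.1). The answer to the first question is positive for $h\leqslant2$ and negative for every $h\geqslant3$. In particular, there is a third-order equation that can be realized with four states but not with three. Moreover, there are realizable equations of order $h$ that need at least $h^2/64$ states. The same polynomials $P$, read as differential equations, can be realized with $h$ states by Forsman's criterion.

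The proof has two parts. First, we show that if the shift has no nontrivial decomposition and preserves no nontrivial local system, then the unobserved states form a variety without holomorphic forms. Such a variety must have large dimension in order to split many Brauer classes. Second, we construct realizable shifts with these two properties on a large class of unirational varieties. We do not know whether the minimal number of states is bounded by any function of $h$.

Section 2 fixes the terminology. Section 3 contains the main theorem, the case of small order, and the lower bound. The shifts are constructed in Section 4, and the examples in Section 5 complete the proof.

## 2 Preliminaries

Varieties are irreducible and, unless stated otherwise, complex. Embeddings of fields are $\mathbb C$-linear. "General" means belonging to a suitable dense Zariski open set.

### 2.1 Difference algebra

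**Definition 2.1 (Difference fields).** A *difference field* is a field $F\supset\mathbb C$ with an embedding $\sigma\colon F\to F$, not necessarily surjective. A dominant rational map $\varphi\colon X\dashrightarrow X$ turns $\mathbb C(X)$ into a difference field with $\sigma=\varphi^*$.

**Definition 2.2 (Factors).** Let $\varphi$ and $f$ be dominant rational self-maps of $X$ and $W$. We call $\varphi$ a *factor* of $f$ if $p\circ f=\varphi\circ p$ for some dominant $p\colon W\dashrightarrow X$. Equivalently, $\mathbb C(X)$ embeds into $\mathbb C(W)$ as a difference field.

### 2.2 Direct problem: Elimination

A *system of dimension $n$* is a system (1) with $f_1,\dots,f_n,g\in\mathbb C(\mathbf x)$ such that $\mathbf f\colon\mathbb A^n\dashrightarrow\mathbb A^n$ is dominant. Put $\sigma=\mathbf f^*$ and $g_i=\sigma^i(g)$.

**Definition 2.3 (Output equation).** Let $h$ be the least integer such that $g_0,\dots,g_h$ are algebraically dependent. The irreducible polynomial $P\in\mathbb C[y_0,\dots,y_h]$ with $P(g_0,\dots,g_h)=0$, unique up to a scalar, is the *output equation* of the system, and $h$ is its *order*. The hypersurface $P=0$ is denoted by $\mathcal H_P$.

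Applying powers of $\sigma$ to this relation, we see that $\mathbb C(g_0,g_1,\dots)$ has transcendence degree $h$. Hence $h\leqslant n$.

### 2.3 Inverse problem: Realization

A *realization* of $P$ is a system whose output equation is $P$. If one exists, we call $P$ *realizable* and write $\mu(P)$ for the least dimension of a realization. Similarly, for a dominant $\varphi\colon X\dashrightarrow X$, we write $\mu(\varphi)$ for the least $n$ such that $\varphi$ is a factor of a dominant rational self-map of $\mathbb A^n$. In both cases $\mu=\infty$ if there is no such $n$.

**Remark 2.4 (On dominance).** Dominance of $\mathbf f$ is what makes $\mathbb C(\mathbf x)$ a difference field, and our lower bounds use it. For the equations below it is automatic when $n=h$. Indeed, they involve $y_0$, so $g_1,\dots,g_h$ are algebraically independent functions of $f_1,\dots,f_h$. Thus the nonexistence of realizations with $h$ states does not depend on this convention.

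### 2.4 Local systems and Brauer groups

Let $X$ be smooth and projective. By a *local system on $X$* we mean a local system of finite-dimensional complex vector spaces on a dense Zariski open subset, considered up to shrinking this subset. Its *ramification divisor* $\Delta$ is the sum of the prime divisors around which the local monodromy is nontrivial. The local system extends to $X\setminus\Delta$.

We use the following facts about a smooth projective geometrically irreducible variety $Y$ over a field $F\supset \mathbb C$; see [9].

- **(B1)** $\operatorname{Br}Y$ is the subgroup of $\operatorname{Br}F(Y)$ consisting of the classes with zero residue along every prime divisor. The residue of a quaternion class $(\xi,\eta)$ at a discrete valuation $v$ with residue field $\kappa$ is the class of $\xi^{v(\eta)}\eta^{-v(\xi)}$ in $\kappa^*/\kappa^{*2}$.
- **(B2)** There is an exact sequence $\operatorname{Pic}(Y_{\bar F})^{\operatorname{Gal}(\bar F/F)}\xrightarrow{\ \partial\ }\operatorname{Br}F\to\operatorname{Br}Y$.
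- **(B3)** If $F=\mathbb C$ and $Y$ is unirational, then $\operatorname{Br}Y\cong H^3(Y,\mathbb Z)_{\rm tors}$. This group is zero if $Y$ is rational.

We write $r(X)$ for the dimension over $\mathbb F_2$ of the $2$-torsion subgroup of $\operatorname{Br}X$.

## 3 Theory

Our main result is the following.

**Theorem 3.1.** *Consider realizations over $\mathbb C$ by systems (1) with dominant $\mathbf f$.*

1. *If $P$ is realizable and has order $h\leqslant2$, then $\mu(P)=h$.*
2. *For all integers $h\geqslant3$ and $0\leqslant j\leqslant h/3$, there is an equation $P$ of order $h$ with $\mu(P)=h+j$.*
3. *For every $h\geqslant3$, there is a realizable equation $P$ of order $h$ with $\mu(P)\geqslant h^2/64$.*

*Proof of part 1.* Take a realization of $P$. The field $\mathbb C(g_0,g_1,\dots)$ is a subfield of $\mathbb C(\mathbf x)$ of transcendence degree $h\leqslant 2$. By the theorems of Lüroth and Castelnuovo, it equals $\mathbb C(z_1,\dots,z_h)$ for some $z_i$. It is stable under $\sigma$ and contains $g$. Expressing $\sigma(z_1),\dots,\sigma(z_h)$ and $g$ in terms of the $z_i$ gives a realization of dimension $h$. ∎

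Parts 2 and 3 are proved in Section 5.

### 3.1 From self-maps to equations

A single equation does not in general determine the shift, because it may have several solutions for $y_h$. The next proposition removes this ambiguity by a suitable choice of the output. Step 1 of its proof is an algebraic version of Takens' delay argument [20].

**Proposition 3.2.** *Let $X$ be a unirational variety of dimension $h\geqslant1$, and let $\varphi\colon X\dashrightarrow X$ be dominant and of infinite order. Then there is an irreducible $P\in\mathbb C[y_0,\dots,y_h]$, involving $y_h$, such that $\mathcal H_P$ is birational to $X$ and $\mu(P)=\mu(\varphi)$.*

*Proof.* Let $w_1,\dots,w_s$ be nonconstant generators of $F=\mathbb C(X)$. Consider the monomials of degree at most $2h+1$ in the elements $w_j$ and $1+w_j$. Let $z_1,\dots,z_q$ represent them up to proportionality.

For all sufficiently large $e$, the $e$-th powers of any at most $2q$ pairwise nonproportional nonzero polynomials in one variable are linearly independent [17]. Fix such an $e$. By clearing denominators and restricting to a general line, we get the same statement in every field $\mathbb C(\mathbf x)$, and hence in $F$. Let $\Lambda$ be the span of $z_1^e,\dots,z_q^e$, and let $y=\sum c_iz_i^e$ be a general element of $\Lambda$.

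*Step 1: $F=\mathbb C(y,\sigma y,\dots,\sigma^hy)$.* We have $\mathbb C(w_j^e,(1+w_j)^e)=\mathbb C(w_j)$, since no nontrivial substitution $w_j\mapsto\zeta w_j$ with $\zeta^e=1$ fixes $(1+w_j)^e$. So $\Lambda$ contains all polynomials of degree at most $2h+1$ in a set of generators of $F$. Hence, on a dense open set $X'$, elements of $\Lambda$ can take arbitrary values at any $2h+2$ distinct points.

Choose a dense open set $U$ on which $\varphi^0,\dots,\varphi^h$ are defined, have finite fibers, and take pairwise distinct values in $X'$. For distinct $x,x'\in U$, consider the linear conditions

$$y(\varphi^ix)=y(\varphi^ix'),\qquad 0\leqslant i\leqslant h,$$

on $y\in\Lambda$. If the $2h+2$ points involved are distinct, these are $h+1$ independent conditions. The remaining pairs $(x,x')$ form a set of dimension at most $h$, and for them the condition with $i=0$ is nontrivial. So, for general $y$, the pairs satisfying all the conditions form a set of dimension at most $h-1$. Therefore $(y,\sigma y,\dots,\sigma^hy)$ is birational onto its image.

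*Step 2: two embeddings $\iota,\iota'\colon F\to\mathbb C(\mathbf x)$ that agree on $y$ are equal.* Let $G$ be the group of automorphisms of $F$ that permute the lines $\mathbb Cz_i$. An automorphism preserving both $\mathbb Cw_j$ and $\mathbb C(1+w_j)$ fixes $w_j$. So $G$ permutes the lines faithfully, is finite, and acts faithfully on $\Lambda$. Since $y$ is general, its stabilizer is trivial and all $c_i$ are nonzero.

The equality $\sum c_i\iota(z_i)^e=\sum c_i\iota'(z_i)^e$ and the choice of $e$ show that, after a permutation, the $\iota'(z_i)$ are proportional to the $\iota(z_i)$. Thus $\iota(F)=\iota'(F)$, and $\iota^{-1}\iota'$ is an element of $G$ fixing $y$. Hence $\iota=\iota'$.

*Step 3.* The elements $y,\dots,\sigma^{h-1}y$ are algebraically independent, since otherwise the field in Step 1 would have transcendence degree less than $h$. Let $P$ be the irreducible relation among $y,\dots,\sigma^hy$. Then $\mathcal H_P$ is birational to $X$.

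An embedding $\iota\colon F\to\mathbb C(\mathbf x)$ of difference fields gives a realization of $P$ with $g=\iota(y)$. Conversely, a realization of $P$ gives a field embedding $\iota$ with $\iota(\sigma^iy)=g_i$ for $0\leqslant i\leqslant h$. The embeddings $\sigma\iota$ and $\iota\sigma$ both send $y$ to $g_1$, so they coincide by Step 2. ∎

### 3.2 A lower bound for the dimension

**Definition 3.3 (Simple maps).** Let $X$ be smooth and projective of positive dimension, and let $F=\mathbb C(X)$. A dominant map $\varphi\colon X\dashrightarrow X$ is *simple* if

- **(S1)** there is no field strictly between $\sigma(F)$ and $F$;
- **(S2)** every local system $\mathcal T$ on $X$ with $\varphi^*\mathcal T\cong\mathcal T$ is trivial.

A simple map has infinite order. Indeed, if $\varphi^j=\operatorname{id}$, then $\bigoplus_{i<j}(\varphi^i)^*\mathcal T$ violates (S2) for any nontrivial $\mathcal T$.

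**Theorem 3.4.** *Let $\varphi$ be a simple self-map of a smooth projective variety $X$ of dimension $h$. Then $\mu(\varphi)\geqslant h+r(X)$. Moreover, $\mu(\varphi)=h$ only if $X$ is rational.*

We need three lemmas. The descending chain in the first one comes from the structure theory of algebraic extensions of difference fields [2].

**Lemma 3.5.** *Let $\varphi$ be simple, and let $E$ be a difference field containing $F=\mathbb C(X)$ and finitely generated as a field over $\mathbb C$. Then the algebraic closure $F'$ of $F$ in $E$ is isomorphic to $F$ as a difference field.*

*Proof.* The extension $F'/F$ is finite, and $\sigma(F')\subset F'$. The composita $F\cdot\sigma^j(F')$ form a descending chain, which stabilizes at a field $K$ with $K=F\cdot\sigma(K)$. The map

$$F\otimes_{\sigma,F}K\to K,\qquad a\otimes b\mapsto a\,\sigma(b),$$

is a surjection of $F$-algebras of the same finite dimension, so it is an isomorphism. This means that the covering of $X$ with function field $K$ is isomorphic to its pullback by $\varphi$. By (S2), its permutation local system is trivial. The covering is connected, so $K=F$.

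Let $j\geqslant0$ be minimal with $M:=\sigma^j(F')\subset F$. If $j=0$, we are done. Otherwise $M\not\subset\sigma(F)$ by minimality, so $F=M\cdot\sigma(F)$ by (S1). Since $\sigma(M)\subset M$, iteration gives $F=M\cdot\sigma^j(F)$. As $\sigma^j(F)\subset M$, we get $M=F$. Hence $\sigma^j\colon F'\to F$ is the required isomorphism. ∎

**Lemma 3.6.** *Let $p\colon W\to X$ be a surjective morphism of smooth projective varieties with connected fibers, where $W$ is rational. Suppose that $p\circ f=\varphi\circ p$, where $f\colon W\dashrightarrow W$ is dominant and $\varphi$ satisfies (S2). Then $H^{i,0}(W_x)=0$ for all $i\geqslant1$ and general $x\in X$.*

*Proof.* Fix $i\geqslant 1$. Over the open set where $p$ is smooth, let $\mathcal T(p)\subset R^ip_*\mathbb C$ be the smallest local subsystem whose fibers contain the spaces $H^{i,0}(W_x)$. These spaces vary holomorphically. By the identity theorem, over any small ball $\mathcal T(p)$ is their span in a flat trivialization. Hence the construction commutes with shrinking the base and with étale base change.

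Choose a birational morphism $b\colon W'\to W$, with $W'$ smooth and projective, such that $f'=f\circ b$ is a morphism. Put $p'=p\circ b$. For general $x$, the morphism $b\colon W'_x\to W_x$ is birational. The morphism $f'\colon W'_x\to W_{\varphi(x)}$ is generically finite, hence surjective, since both fibers are irreducible of the same dimension. Pullback along a surjective morphism of smooth projective varieties is injective on complex cohomology. So, over a dense open set, we get injections of local systems

$$R^ip_*\mathbb C\ \longrightarrow\ R^ip'_*\mathbb C\ \longleftarrow\ \varphi^*R^ip_*\mathbb C .$$

Both preserve Hodge types. The three fibers have the same Hodge number $h^{i,0}$, so both maps are bijective on the $(i,0)$-parts. Therefore

$$\mathcal T(p)\cong\mathcal T(p')\cong\varphi^*\mathcal T(p).$$

By (S2), monodromy acts trivially on $\mathcal T(p)$, and in particular on $H^{i,0}(W_x)$.

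By Deligne's global invariant cycle theorem [10, Théorème 4.1.1], every monodromy-invariant class in $H^i(W_x,\mathbb C)$ is the restriction of a class on $W$. Restriction preserves Hodge types, so $H^{i,0}(W)\to H^{i,0}(W_x)$ is surjective. Finally, $H^{i,0}(W)=0$ because $W$ is rational. ∎

The relation $\chi(L)\,\partial L=0$ used in the next proof is known. Duncan and Sharma [11] use such relations to bound the exponents of Amitsur groups. We bound the rank instead, by an argument of Chevalley–Warning type.

**Lemma 3.7.** *Let $Y$ be a smooth projective geometrically irreducible variety of dimension $d$ over a field $F\supset\mathbb C$, with $\chi(\mathcal O_Y)$ odd. If $\alpha_1,\dots,\alpha_r\in\operatorname{Br}F$ are $\mathbb F_2$-linearly independent $2$-torsion classes that vanish over $F(Y)$, then $r\leqslant d$.*

*Proof.* By (B1) and (B2), we have $\alpha_j=\partial L_j$ for Galois-invariant classes $L_j\in\operatorname{Pic}Y_{\bar F}$.

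Let $L$ be any invariant class. Isomorphisms between $L$ and its Galois conjugates compose up to a scalar $2$-cocycle $c$, which represents $\partial L$. They induce semilinear maps on $H^i(Y_{\bar F},L)$ with the same cocycle. Taking determinants shows that $c^{\dim H^i}$ is a coboundary. Hence $\chi(L)\,\partial L=0$.

It follows that $\Phi(\mathbf a):=\chi(L_1^{a_1}\otimes\dots\otimes L_r^{a_r})$ is even for every nonzero $\mathbf a\in\{0,1\}^r$, while $\Phi(\mathbf 0)$ is odd. Therefore

$$\sum_{\mathbf a\in\{0,1\}^r}(-1)^{a_1+\dots+a_r}\,\Phi(\mathbf a)\neq0 .$$

By Riemann–Roch, $\Phi$ is a polynomial of total degree at most $d$. The sum is, up to sign, an $r$-fold finite difference of $\Phi$, so $r\leqslant d$. ∎

*Proof of Theorem 3.4.* Suppose that $F=\mathbb C(X)$ is a difference subfield of $E=\mathbb C(x_1,\dots,x_n)$. By Lemma 3.5, we may change the embedding so that $F$ is algebraically closed in $E$. If $n=h$, this gives $F=E$, so $X$ is rational.

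In general, choose a smooth projective model $W$ of $E$ on which the embedding is given by a morphism $p\colon W\to X$. Its generic fiber $Y$ is smooth and geometrically irreducible of dimension $n-h$. By Lemma 3.6 and Hodge symmetry, $\chi(\mathcal O_Y)=1$. By (B3), $\operatorname{Br}W=0$. So the subgroup $\operatorname{Br}X\subset\operatorname{Br}F$ vanishes over $E=F(Y)$, and Lemma 3.7 gives $r(X)\leqslant n-h$. ∎

## 4 Constructing simple maps

Throughout this section, $X$ is a smooth projective variety of dimension $h\geqslant3$, and $\pi\colon\mathbb P^N\dashrightarrow X$ is a dominant map with geometrically irreducible generic fiber. We fix a projective embedding of $X$ and use it to measure degrees. We also fix dense open sets $Z\subset\mathbb P^N$ and $X^0\subset X$ such that $\pi\colon Z\to X^0$ is a smooth surjective morphism with irreducible fibers.

Let $V=H^0(X,\mathcal O(D))^{N+1}$. Since $N\geqslant h$, a general $\rho\in V$ defines a morphism $\rho\colon X\to\mathbb P^N$. For any fixed $q$ and all large $D$, the $2$-jets of $\rho\in V$ at any $q$ distinct points can be prescribed arbitrarily. We refer to this as *interpolation*.

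**Theorem 4.1.** *If $D$ is large enough and $\rho\in V$ is general, then $\varphi=\pi\circ\rho$ is dominant and simple.*

For general endomorphisms of projective space, related rigidity statements were obtained from ramification and monodromy by Zhang [21]. Here $X$ need not be rational, and we must treat local systems with infinite monodromy.

### 4.1 Indecomposability

**Lemma 4.2.** *For large $D$ and general $\rho$, the map $\varphi$ is dominant and satisfies (S1).*

*Proof.* By interpolation, some $\rho$ makes $\varphi$ étale at a given point. This is an open condition, which proves dominance. Let

$$I=\{(\rho,x,x')\ :\ x\neq x',\ \ \rho(x),\rho(x')\in Z,\ \ \pi\rho(x)=\pi\rho(x')\}.$$

The $j$-fold fiber power of $Z$ over $X^0$ is irreducible of codimension $(j-1)h$ in $(\mathbb P^N)^j$. By interpolation, $I$ is irreducible of dimension $\dim V+h$. Likewise, the part of $I\times_VI$ where the four points are distinct is irreducible of dimension $\dim V+2h$.

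In the rest of $I\times_VI$ there are $j\in\{2,3\}$ distinct points, all mapped by $\rho$ to one fiber of $\pi$. This part has dimension at most $\dim V+jh-(j-1)h=\dim V+h$.

So $I\times_VI$ has exactly one component of dimension $\dim V+2h$. If the generic fiber of $I\to V$ is nonempty, it has pure dimension $h$ and its square is irreducible, so it is geometrically irreducible. Thus, for general $\rho$, the fiber $I_\rho$ is empty or irreducible. Consequently either $\varphi$ has degree one or its monodromy group is $2$-transitive, and therefore primitive. This gives (S1). ∎

### 4.2 Invariant local systems

We show that pulling back by $\varphi$ increases the degree of the ramification divisor. The first lemma treats $\pi$, and the second treats $\rho$.

**Lemma 4.3.** *There is a constant $C_1$, depending only on $\pi$ and the embedding of $X$, with the following property. Let $\mathcal T$ be a local system on $X$, and let $\Delta$ and $H$ be the ramification divisors of $\mathcal T$ and $\pi^*\mathcal T$. If $H\neq0$, then $\deg\Delta\leqslant C_1\deg H$.*

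*Proof.* Let $\pi$ be given by forms of degree $c$ without a common factor, and let $C_0$ be the total degree of the prime divisors in $X\setminus X^0$.

Let $\Delta_1$ be a component of $\Delta$ that meets $X^0$. Since $\pi|_Z$ is smooth with irreducible fibers, the closure $H_1$ of its preimage in $Z$ is a component of $H$. Different $\Delta_1$ give different $H_1$.

Any $h-1$ general hyperplanes meet $\Delta_1$ in $\deg\Delta_1$ points of $X^0$. The fibers over these points give distinct irreducible components of the intersection of $H_1$ with $h-1$ hypersurfaces of degree $c$. By Bézout's inequality, $\deg\Delta_1\leqslant c^{h-1}\deg H_1$. So we can take $C_1=C_0+c^{h-1}$. ∎

**Lemma 4.4.** *For large $D$ and general $\rho$, the following holds for every reduced hypersurface $H\subset\mathbb P^N$ with no component dominating $X$. The image $\rho(X)$ is not contained in $H$, and the sum $A$ of the components of multiplicity one in $\rho^*H$ satisfies*

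$$\deg A\geqslant\tfrac12D\deg H.$$

*Proof.* *Step 1: the local form of $H$.* Pull back a nonzero rational $h$-form on $X$ by $\pi$, and remove its divisorial zeros and poles. We obtain $\omega\in H^0(\mathbb P^N,\Omega^h(k))$, for some $k$, whose zero set has codimension at least two. Near a point where $\omega\neq0$, the Frobenius theorem gives a holomorphic submersion $\lambda$ to $\mathbb C^h$ such that $\omega$ is a unit times $d\lambda_1\wedge\dots\wedge d\lambda_h$.

Each component of $H$ is a component of the zero divisor of $\pi^*a$ for some nonzero $a\in\mathbb C(X)$. Since $d(\pi^*a)\wedge\omega=0$, the function $\pi^*a$ is locally a meromorphic function of $\lambda$. So locally $H=\lambda^{-1}(H')$ for a reduced hypersurface germ $H'$ in $\mathbb C^h$.

*Step 2: multiple components.* Call $x\in X$ *good* if $\omega(\rho(x))\ne0$ and $\lambda\circ\rho$ is either a local isomorphism or a fold at $x$. A *fold* is a germ whose differential has a one-dimensional kernel, along which the Jacobian determinant has nonzero derivative. By the Morse lemma with parameters, a fold has the form $(z_1^2,z_2,\dots,z_h)$ in suitable coordinates.

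Being good is a constructible condition on the $2$-jet of $\rho$, as it can be expressed through $\omega$. It fails in codimension at least two: a singular differential is one condition, and a singular jet that is not a fold satisfies at least one more. By interpolation, for general $\rho$ all points outside a subset of codimension two in $X$ are good.

Let $R$ be the zero divisor of $\rho^*\omega\in H^0(X,K_X(kD))$. Then $\deg R\leqslant C_2D$, with $C_2>0$ independent of $D$. At a good point we have $\rho^*H=(\lambda\circ\rho)^*H'$. In particular, $\rho(X)\not\subset H$. This divisor is reduced where $\lambda\circ\rho$ is a local isomorphism. At a fold, its only possible multiple component is $z_1=0$, with multiplicity two. Therefore

$$\rho^*H=A+2B,\qquad 0\leqslant B\leqslant R .$$

If $\deg H>4C_2$, we conclude that $\deg A\geqslant D\deg H-2C_2D\geqslant\frac12D\deg H$.

*Step 3: hypersurfaces of degree at most $4C_2$.* We show that, for general $\rho$, the divisor $\rho^*H$ is reduced for all such $H$ simultaneously. Then $\deg A\geqslant D\deg H$.

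These hypersurfaces form a family of some dimension $m$ independent of $D$. Put $q=m+1$, and fix general linear sections $\Gamma_1,\dots,\Gamma_q\subset X$ of dimension one. They are pairwise disjoint because $h\geqslant3$, and each of them meets every divisor.

Let $Q$ be an equation of $H$. If $\rho^*H$ has a multiple component, then $Q(\rho)$ vanishes to order at least two at some points $x_i\in\Gamma_i$, for $i=1,\dots,q$. For fixed $H$ and $x_i$, this is a condition of codimension at least two on the $1$-jet of $\rho$ at $x_i$. Indeed, either the value of $\rho$ is a singular point of the reduced cone $Q=0$, or it is a smooth point and $h$ further linear conditions hold. By interpolation, the tuples $(H,x_1,\dots,x_q,\rho)$ in question form a set of dimension at most

$$m+q+(\dim V-2q)<\dim V.$$

A general $\rho$ therefore occurs in no such tuple. ∎

*Proof of Theorem 4.1.* Take $D>2C_1$ large enough for Lemmas 4.2 and 4.4. It remains to verify (S2). Suppose that $\varphi^*\mathcal T\cong\mathcal T$. Put $\mathcal S=\pi^*\mathcal T$, so that $\mathcal T\cong\rho^*\mathcal S$. Let $\Delta$ and $H$ be the ramification divisors of $\mathcal T$ and $\mathcal S$. No component of $H$ dominates $X$.

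Assume that $H\ne0$. At a general point of a component of $A$, the map $\rho$ meets $H$ transversally at a smooth point of $H$. So $\rho^*\mathcal S$ has nontrivial monodromy around this component, and hence $A\leqslant\Delta$. Lemmas 4.3 and 4.4 give

$$\tfrac12D\deg H\leqslant\deg\Delta\leqslant C_1\deg H,$$

a contradiction. Thus $\mathcal S$ extends to the simply connected space $\mathbb P^N$. So $\mathcal S$ is trivial, and so is $\mathcal T$. ∎

### 4.3 Realizability

Every torus $T$ over a field fits into an exact sequence of tori

$$1\to S\to\widetilde T\to T\to1, \tag{3}$$

where $\widetilde T$ is an open subset of an affine space [8]. To obtain it, present the cocharacter lattice of $T$ as a quotient of a permutation lattice. In particular, tori are unirational.

We call $\pi$ a *toric parametrization* if its generic fiber is birational to a torsor under a torus over $\mathbb C(X)$.

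**Theorem 4.5.** *Let $X$ be a smooth projective variety of dimension $h\geqslant3$ with a toric parametrization $\pi\colon\mathbb P^N\dashrightarrow X$. Then there is an equation $P$ of order $h$ such that $\mathcal H_P$ is birational to $X$ and*

$$h+r(X)\leqslant\mu(P)\leqslant N .$$

*If $X$ is not rational, then $\mu(P)>h$.*

*Proof.* Put $F=\mathbb C(X)$ and $d=N-h$. Shrink $Z$ and $X^0$ so that the generic fiber $Z_F$ of $Z\to X^0$ is open in a torsor under a torus. Take $\varphi=\pi\circ\rho$ as in Theorem 4.1. By Theorem 3.4 and Proposition 3.2, it suffices to prove that $\mu(\varphi)\leqslant N$.

Consider the fiber product

$$Z'=\{(x,z)\ :\ \varphi(x)=\pi(z)\}$$

over a dense open set where $\varphi$ is étale and takes values in $X^0$. Its first projection has the rational section $x\mapsto(x,\rho(x))$. So the generic fiber $Z'_F$ of this projection is open in a trivial torsor, and hence is unirational over $F$. By restricting a parametrization to a general affine subspace, we get a dominant map $\mathbb A^d_F\dashrightarrow Z'_F$. A transcendence basis of $F(Z_F)$ over $F$ gives a dominant map $Z_F\dashrightarrow\mathbb A^d_F$.

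The composite is a dominant map $Z\dashrightarrow Z'$ over $X$. Following it by the second projection $Z'\to Z$, which is dominant, we obtain a dominant $f\colon Z\dashrightarrow Z$ with $\pi\circ f=\varphi\circ\pi$. ∎

## 5 Examples

**Example 5.1 (The Artin–Mumford threefold).** Take a general three-dimensional linear system of quadrics in $\mathbb P^3$. The pairs consisting of a smooth quadric in the system and one of its two rulings form a threefold. Let $X_1$ be a smooth projective model of it. This is the Artin–Mumford threefold, and $H^3(X_1,\mathbb Z)$ contains an element of order two [1]; see [3, 15] for this description. By (B3), $r(X_1)\geqslant1$.

A general line in $\mathbb P^3$ lies on exactly one quadric of the system and belongs to one of its rulings. This defines a map from the Grassmannian of lines, a rational fourfold, to $X_1$. Its generic fiber is a smooth conic. A smooth conic is birational to a curve $u^2-av^2=b$, which is a torsor under the torus $u^2-av^2=1$. So $X_1$ has a toric parametrization with $N=4$.

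For $h\geqslant3$ and $0\leqslant j\leqslant h/3$, put $X=X_1^j\times\mathbb P^{h-3j}$. It has a toric parametrization with $N=h+j$. Nonzero Brauer classes pulled back from the $j$ copies of $X_1$ are independent, as one sees by restricting to each copy. So $r(X)\geqslant j$, and Theorem 4.5 gives an equation of order $h$ with

$$\mu(P)=h+j.$$

This proves part 2 of Theorem 3.1. For $h=3$ and $j=1$, we get a third-order equation that needs exactly four states.

**Example 5.2 (Quadratic growth).** We follow the standard way of producing unramified symbols by linear algebra over $\mathbb F_2$ [4, 7], with relations chosen at random.

*The relations.* For every $m\geqslant1$, there are vectors $c_l,d_l\in\{0,1\}^m$, for $1\leqslant l\leqslant6m$, with the following property:

$(*)$ no nonzero $m\times m$ matrix $M$ of rank at most two over $\mathbb F_2$ satisfies $c_l^{T}Md_l=0$ for all $l$.

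To see this, choose the vectors independently and uniformly. A fixed matrix satisfies one of the equations with probability $3/4$ if it has rank one, and $5/8$ if it has rank two. There are fewer than $4^m$ matrices of rank one and fewer than $16^m/6$ of rank two. So the expected number of matrices violating $(*)$ is at most

$$\bigl(4\,(3/4)^6\bigr)^m+\tfrac16\bigl(16\,(5/8)^6\bigr)^m<0.72+0.16<1 .$$

*The variety.* Let $a_1,\dots,a_m,b_1,\dots,b_m$ be coordinates on $(\mathbb C^*)^{2m}$. Let $X_2$ be a smooth projective model of the variety

$$u_l^2-\mathbf a^{c_l}v_l^2=\mathbf b^{d_l},\qquad 1\leqslant l\leqslant6m, \tag{4}$$

where $\mathbf a^{c_l}$ and $\mathbf b^{d_l}$ are monomials. It has dimension $8m$.

Over $K=\mathbb C(\mathbf a)$, the left-hand sides of (4) are norm forms of quadratic étale algebras. So (4) defines a torus $T$ over $K$, namely an extension of the split torus with coordinates $\mathbf b$ by a product of norm-one tori. Take a sequence (3) for $T$. The field $K(\widetilde T)$ is purely transcendental over $\mathbb C$, and the generic fiber of $\widetilde T\to T$ is a torsor under $S$. Hence $X_2$ has a toric parametrization.

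*The Brauer group.* The $m^2$ quaternion classes $(a_i,b_j)$ are independent in $\operatorname{Br}\mathbb C(\mathbf a,\mathbf b)$, as their residues along the divisors $a_i=0$ show. The field $F=\mathbb C(X_2)$ is the function field of a product of $6m$ smooth conics over $\mathbb C(\mathbf a,\mathbf b)$. By Lemma 3.7, the classes $(a_i,b_j)$ span a subspace of dimension at least $m^2-6m$ in $\operatorname{Br}F$.

We claim that they all belong to $\operatorname{Br}X_2$. Let $v$ be the valuation of a prime divisor on $X_2$, with residue field $\kappa$ and uniformizer $\tau$. Take any linear functional $\ell\colon\kappa^*/\kappa^{*2}\to\mathbb F_2$. For $\xi\in F^*$, let $w(\xi)$ be the value of $\ell$ on the image of $\xi\tau^{-v(\xi)}$ in $\kappa^*$. By (B1), the value of $\ell$ on the residue of $(a_i,b_j)$ is

$$M_{ij}=w(a_i)v(b_j)+v(a_i)w(b_j)\in\mathbb F_2 .$$

The matrix $M$ has rank at most two. By (4), the class $(\mathbf a^{c_l},\mathbf b^{d_l})$ vanishes in $\operatorname{Br}F$, so $c_l^TMd_l=0$ for all $l$. By $(*)$, we get $M=0$. Since $\ell$ and $v$ were arbitrary, all residues vanish, and the claim follows. Thus

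$$r(X_2)\geqslant m^2-6m.$$

*The equation.* Write $h\geqslant8$ as $8m+e$ with $0\leqslant e\leqslant7$. Theorem 4.5, applied to $X_2\times\mathbb P^e$, gives a realizable equation of order $h$ with

$$\mu(P)\geqslant h+m^2-6m=m^2+2m+e\geqslant\Bigl(m+\frac e8\Bigr)^2=\frac{h^2}{64}.$$

For $3\leqslant h<8$, the same bound holds for any equation from Example 5.1. This proves part 3 of Theorem 3.1.
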